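\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\So}{\operatorname{Sp}^{\circ}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\title{\LARGE \bf Convergence of Self-Appraisals in Social Networks\\ with Appraisal-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the continuous-time self-appraisal model of Chen, Liu, Belabbas, Xu and Ba\c sar when the weight that an agent gives to a neighbor is multiplied by a function of that neighbor's self-appraisal and then renormalized. The network is any rooted digraph with at least three roots, and the base weights are arbitrary. We prove that if each agent $i$ uses the function $(s(1-s))^{\beta_i}$ with $0\le\beta_i\le 1/2$, then all trajectories with positive initial self-appraisals have the same limit. The limit is an exponentially stable equilibrium point, unless the roots form a star, in which case the self-appraisal of the center tends to one. The case $\beta_i=0$ contains the known convergence theorem and removes its assumption that no weight exceeds $1/2$. We also prove a converse. Among bounded, positive, continuously differentiable functions shared by all agents, these powers are, up to a constant factor, the only ones that give a common limit on every strongly connected network of three or more agents.
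\end{abstract}

\section{Introduction}

The members of a social network form opinions about the issues they discuss, and also about their own standing in the group. The first process is classically described by the averaging rule of DeGroot~\cite{degroot}. The second is known in sociology as reflected appraisal~\cite{friedkin}: an agent's confidence adjusts to the attention she receives. Attention, however, also responds to confidence. This paper asks how much of such feedback a network can bear before its long-run behavior ceases to be independent of the initial state.

Jia {\em et al.}~\cite{df} joined averaging and reflected appraisal in the DeGroot--Friedkin model, in which self-appraisals are revised after each issue has been settled. A variant in which they are revised after every round of discussion was proposed in~\cite{xu}. Jia, Friedkin and Bullo~\cite{single} analyzed this discrete-time variant for arbitrary constant weights. For rooted networks with at least three roots, they found that all non-vertex initial conditions lead to the same limit, and that this limit is autocratic exactly when the roots form a star.

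The continuous-time self-appraisal model is due to Chen, Liu, Belabbas, Xu and Ba\c sar~\cite{chen}. Their main theorem concerns a rooted digraph with constant weights, none larger than $1/2$. It states that all non-vertex trajectories converge to one exponentially stable equilibrium point. Xia {\em et al.}~\cite{xia} proved exponential convergence for switching doubly stochastic weights under connectivity and dwell-time conditions. They also illustrated by an example that general switching can prevent convergence, and listed the case of general constant weights as open. For the DeGroot--Friedkin model with switching weights, exponential forgetting of the initial condition was shown in~\cite{ye}. In all of these works the relative weights are prescribed from outside. Weights that depend on the neighbor's self-appraisal are proposed as a problem in the conclusions of~\cite{chen}, and we know of no convergence theorem for that setting.

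Weights of this type do occur in other fields. For nonlinear random walks in discrete time, Skardal and Adhikari~\cite{skardal} proved convergence on a given primitive network when the bias is small enough. In gravity-type transport models, flows are biased by a power of the mass at the destination, and the steady state loses stability at a critical exponent~\cite{tamura}; the critical value $1/2$ was found for Bethe lattices in~\cite{koike}. Vertex-reinforced random walks have a Lyapunov function when the reinforcement matrix is symmetric~\cite{pemantle}. These results do not cover the self-appraisal model, whose network need not be symmetric and whose outflow $x_i(1-x_i)$ is not monotone in $x_i$.

We let each agent multiply her base weights by a function of her neighbors' self-appraisals, and we prove two theorems. The first extends the convergence theorem of~\cite{chen} to the functions $(s(1-s))^{\beta_i}$, $0\le\beta_i\le1/2$, for positive initial conditions. It holds on every rooted digraph with at least three roots and for all base weights. The limit is autocratic only if the roots form a star. The second theorem shows that this family cannot be enlarged. Any other bounded, positive, continuously differentiable function, used by all agents, produces a linearly unstable interior equilibrium point on some strongly connected network.

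The proof in~\cite{chen} confines trajectories to the region where all self-appraisals are below $1/2$, and there reduces the model to a consensus process. In our setting even the equilibrium point may lie outside that region. We show instead that a function of the form $\sum_i\sqrt{w_i}\arcsin\sqrt{x_i}$ is nondecreasing along trajectories.

Section~II presents the model and the two theorems. Section~III collects basic estimates, and Section~IV applies them near the vertices of the simplex. Section~V proves convergence, and Section~VI proves the converse. Conclusions follow in Section~VII, and one spectral computation is deferred to the Appendix.

\section{The Model and Main Results}

\subsection{Background and notation}

We follow the notation of~\cite{chen}. Let $G=(V,E)$ be a simple digraph (in particular, without self-loops) on $V=\{1,\ldots,n\}$, in which every node has an outgoing neighbor. The outgoing and incoming neighbors of $i$ form the sets $V_i^-$ and $V_i^+$. A {\bf root} is a node that can be reached from all nodes, and $G$ is {\bf rooted} if the set $V_r$ of roots is nonempty. No edge leaves $V_r$, and the induced subgraph $G_r$ is strongly connected. We call $G_r$ a {\bf star} with {\bf center} $k$ if each of its edges starts or ends at $k$. If $|V_r|\ge3$, there is at most one center.

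Let $\Sp[V]$ be the unit simplex of $\R^n$, with vertices $e_1,\ldots,e_n$. For $U\subseteq V$, put
$$
\So[U]:=\{x\in\Sp[V]\mid x_i>0 \mbox{ if and only if } i\in U\}.
$$
Throughout the paper,
$$
g(s):=s(1-s),\qquad d(s):=g'(s)=1-2s,
$$
and we abbreviate $y_i:=g(x_i)$ and $d_i:=d(x_i)$.

\subsection{The model with appraisal-dependent weights}

Each edge $i\to j$ carries a {\bf base weight} $a_{ij}>0$, with $\sum_{j\in V_i^-}a_{ij}=1$. We set $a_{ij}=0$ for all other pairs. Agent $i$ has a {\bf preference function} $\phi_i:(0,1)\to(0,\infty)$ of class $C^1$, and she uses the weights
\begin{equation}\label{weights}
c_{ij}(x):=\frac{a_{ij}\,\phi_i(x_j)}{\sum_{k\in V_i^-}a_{ik}\,\phi_i(x_k)}.
\end{equation}
The self-appraisals obey
\begin{equation}\label{model}
\dot x_i=-g(x_i)+\sum_{j\in V_i^+}c_{ji}(x)\,g(x_j),\qquad i\in V.
\end{equation}
Constant preference functions give the model of~\cite{chen}.

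Our convergence theorem concerns $\phi_i=g^{\beta_i}$. In~\cite{chen}, the quantity $g(x_j)$ measures the importance of the others to agent $j$, and at equilibrium it equals her importance to them. Although $g$ is not monotone, we have
\begin{equation}\label{order}
y_j-y_k=(x_j-x_k)(1-x_j-x_k).
\end{equation}
Hence, at a point of $\Sp[V]$ with at least three positive coordinates, the $y_j$ are ordered exactly as the $x_j$. An agent with $\beta_i>0$ thus always shifts weight toward the more confident of two neighbors.

The quotient~\eqref{weights} need not make sense on the whole boundary of the simplex, so we specify the state space. Call a nonempty set $U\subseteq V$ {\bf closed} if no edge leaves it, and let
$$
X:=\bigcup_{U\text{ closed}}\So[U].
$$
For a rooted digraph, $X$ contains both $\So[V]$ and $\So[V_r]$. Terms of~\eqref{model} with $g(x_j)=0$ are read as zero. On $\So[U]$, the agents outside $U$ therefore stay at zero, and the others follow~\eqref{model} on the subgraph induced by $U$. By the same convention, each vertex $e_i$ is an equilibrium point.

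\subsection{The main results}

\begin{Assumption}\label{asm}
The digraph $G$ is rooted and $|V_r|\ge3$. For each $i\in V$, $\phi_i=g^{\beta_i}$ with $0\le\beta_i\le1/2$.
\end{Assumption}

\begin{theorem}\label{main}
Under Assumption~\ref{asm}, and for all base weights, system~\eqref{model} has the following properties.
\begin{enumerate}
\item The set $X$ is positive invariant.
\item If $G_r$ is not a star, then all vertices of $\Sp[V]$ are unstable, and $X$ contains exactly one equilibrium point $x^*$. It lies in $\So[V_r]$ and satisfies
\begin{equation}\label{bound}
0<x_i^*<\max_{j\in V_r}c_{ji}(x^*),\qquad i\in V_r.
\end{equation}
It is exponentially stable in $X$, and every trajectory in $X$ converges to it.
\item If $G_r$ is a star with center $k$, then every trajectory in $X$ converges to $e_k$.
\item If all $\beta_i$ are zero, the statements above hold with $X$ replaced by $\Sp[V]-\{e_1,\ldots,e_n\}$.
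\end{enumerate}
\end{theorem}

\begin{Remark}
Theorem~1 of~\cite{chen} is the case in which all $\beta_i=0$ and all $a_{ij}\le1/2$. Every root then has at least two outgoing neighbors, so $|V_r|\ge3$ and $G_r$ is not a star, and~\eqref{bound} gives $x^*_i<1/2$. For general constant weights, Parts~2--4 are the continuous-time counterpart of the dichotomy in~\cite{single}.
\end{Remark}

\begin{Remark}
The conditions on $G$ are necessary for a common limit. If $|V_r|=2$, every point of $\So[V_r]$ is an equilibrium point. If $G$ has no root, it has two disjoint closed sets, and the total self-appraisal of each is nondecreasing.
\end{Remark}

The second theorem shows that both the form of the preference function and the range of the exponent are forced. An equilibrium point is {\bf linearly unstable} if its Jacobian matrix has an eigenvalue with positive real part.

\begin{theorem}\label{converse}
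Let all agents use the same bounded $C^1$ function $\phi:(0,1)\to(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\phi$ is a constant multiple of $g^\beta$ for some $\beta\in[0,1/2]$.
\item[(b)] For every strongly connected digraph with $n\ge3$ and all base weights, the trajectories in $\So[V]$ converge to a common limit.
\item[(c)] For every such digraph and all base weights, no equilibrium point in $\So[V]$ is linearly unstable.
\end{enumerate}
\end{theorem}

In particular, every nonconstant monotone function in this class fails on some network. Examples are $s^\epsilon$ and $1+\epsilon s$, however small $\epsilon>0$ is. The network that we construct depends on $\phi$. It may be large, and its weights may exceed $1/2$.

Assumption~\ref{asm} is in force in Sections~III--V. There are finitely many closed sets, and each induces a rooted digraph with the same $G_r$. It therefore suffices in these sections to consider trajectories that start in $\So[V]$.

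\section{Basic Properties of the Model}

\subsection{Invariance and elementary inequalities}

Let $a$ be the smallest base weight of an edge, and let
$$
m:=1-\max_{i\in V}x_i .
$$
Then $y_i\le m$ for every $i$, and $y_i\ge m/n$ if $x_i$ is the largest coordinate. Since $\beta_i\le1/2$, every edge $i\to j$ satisfies
\begin{equation}\label{clow}
c_{ij}(x)\ge a\sqrt{y_j/\rho}\quad\mbox{if } y_k\le\rho \mbox{ for all } k\in V_i^-.
\end{equation}

\begin{lem}\label{basic}
Solutions starting in $\So[V]$ exist and remain there for all $t\ge0$. For $t\in[t_0,t_0+1]$,
$$
y_i(t)\ge \ee^{-2}y_i(t_0),\qquad m(t)\le \ee\, m(t_0).
$$
\end{lem}

\begin{proof}
The sum of the $x_i$ is conserved because $\sum_jc_{ij}=1$. In~\eqref{model}, the outflow $y_i$ is at most $\min\{x_i,1-x_i\}$, and the inflow is at most $\sum_{j\ne i}x_j=1-x_i$. Thus $\dot x_i\ge-x_i$ and $|\dot x_i|\le1-x_i$. All claims follow by integration.
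\end{proof}

This proof is valid for arbitrary preference functions. The next inequality will handle an agent whose self-appraisal exceeds $1/2$.

\begin{lem}\label{majority}
Let $k\ge3$, and let $x_1,\ldots,x_k$ be positive numbers with sum at most one and $x_1>1/2$. Then
$$
\sum_{j=2}^k\frac{y_j}{d_j}<\frac{y_1}{|d_1|}.
$$
\end{lem}

\begin{proof}
With $m=1-x_1$, we have $x_j<m<1/2$ for $j\ge2$. The function $(1-s)/(1-2s)$ increases strictly on $(0,1/2)$, so $y_j/d_j<x_j(1-m)/(1-2m)$. Sum over $j$ and use $\sum_{j\ge2}x_j\le m$.
\end{proof}

\subsection{Propagation of lower bounds}

The weights~\eqref{weights} are not bounded away from zero, since an agent with a small self-appraisal may be almost ignored. We show that such an agent recovers in bounded time. For $\theta\in(0,1]$, let
$$
\kappa(\theta):=a^2\theta^2/(72n^2)\le\theta,
$$
and write $\kappa^l$ for the $l$-th iterate of $\kappa$.

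\begin{lem}\label{propagate}
Let $i\to j$ be an edge, $\rho>0$ and $\theta\in(0,1]$. Suppose that on $[t_0,t_1]$ we have $y_i\ge\theta\rho$, and $y_k\le\rho$ for all $k\in V_i^-$. Then $y_j\ge\kappa(\theta)\rho$ on $[t_0+1/n,t_1]$.
\end{lem}

\begin{proof}
Let $z:=\sqrt{x_j/\rho}>0$. Whenever $z\le a\theta/3$, we have $x_j\le\theta\rho\le y_i\le1/4$. Then $y_j\ge x_j/2$, and~\eqref{clow} gives $c_{ij}\ge2az/3$. At such times
$$
2z\dot z=\dot x_j/\rho\ge-z^2+\tfrac23a\theta z\ge\tfrac13a\theta z,
$$
that is, $\dot z\ge a\theta/6$. It follows that $z\ge a\theta/(6n)$ on $[t_0+1/n,t_1]$. On this interval, if $x_j\le1/2$, then $y_j\ge x_j/2\ge\kappa(\theta)\rho$. If $x_j>1/2$, then $y_j\ge y_i\ge\theta\rho$ by~\eqref{order}.
\end{proof}

\begin{pro}\label{lower}
There is a $\delta\in(0,1)$, depending only on $n$ and $a$, such that for all $t\ge1$, $j\in V_r$ and $i\in V_j^+$,
$$
y_j(t)\ge\delta\, m(t),\qquad c_{ij}(x(t))\ge a\sqrt\delta .
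$$
\end{pro}

\begin{proof}
Let $\rho:=\ee\,m(t-1)$, and let agent $l$ have the largest self-appraisal at time $t-1$. By Lemma~\ref{basic}, on $[t-1,t]$ we have $y_k\le m\le\rho$ for all $k$, and $y_l\ge\theta\rho$ with $\theta:=\ee^{-3}/n$. There is a path from $l$ to $j$ with at most $n-1$ edges. Applying Lemma~\ref{propagate} along it gives $y_j(t)\ge\delta\rho\ge\delta m(t)$, where $\delta:=\kappa^{n-1}(\theta)$. The second inequality follows from~\eqref{clow} with $m(t)$ in place of $\rho$.
\end{proof}

\section{Vertices Other Than a Center Are Repellers}

If $e_i$ is to attract trajectories, nearly all the outflow of the other agents must go to agent $i$. A single edge of $G_r$ that avoids $i$ prevents this.

\begin{pro}\label{repel}
Let $\epsilon_0:=a\delta^{3/2}/2$. If $G_r$ is not a star with center $i$, then every trajectory in $\So[V]$ satisfies $x_i(t)\le1-\epsilon_0$ for all large $t$. In particular, $e_i$ is unstable.
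\end{pro}

\begin{proof}
Choose an edge $j\to k$ of $G_r$ with $j,k\ne i$. Suppose that $t\ge1$ and $1-x_i\le\epsilon_0$. Then $m=1-x_i$, because $\epsilon_0<1/2$. Using $c_{ji}\le1-c_{jk}$ and Proposition~\ref{lower}, we obtain
\begin{align*}
\frac{d}{dt}(1-x_i)&\ge m(1-m)-\sum_{l\ne i}y_l+c_{jk}y_j\\
&\ge-m^2+a\delta^{3/2}m\ \ge\ \epsilon_0(1-x_i).
\end{align*}
Thus $1-x_i$ reaches $\epsilon_0$ in finite time and cannot fall below it afterwards.
\end{proof}

\section{The Global Convergence of the Model}

We first show that the self-appraisals of the non-root agents decay. We then construct the Lyapunov function, study the points at which it stops increasing, and assemble the proof of Theorem~\ref{main}.

\subsection{Decay of the non-root self-appraisals}

Let $N:=\sum_{i\notin V_r}x_i$.

\begin{pro}\label{nonroot}
The function $N(t)$ is nonincreasing and tends to zero. There are constants $K_0,\lambda_0>0$ such that $N(t)\le K_0\ee^{-\lambda_0t}N(0)$ whenever $N(0)\le1/2$.
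\end{pro}

\begin{proof}
Assume $V_r\ne V$. As no edge leaves $V_r$,
\begin{equation}\label{Ndot}
\dot N=-\sum_{i\notin V_r}\sum_{j\in V_r}c_{ij}y_i\le0 .
\end{equation}
Fix $t\ge1$ and put $\rho:=N(t)$. On $[t,t+1]$, every non-root $k$ has $y_k\le\rho$. Let $i_0$ be a non-root with the largest self-appraisal at time $t$. By Lemma~\ref{basic}, $y_{i_0}\ge\theta\rho$ on this interval, where $\theta:=\ee^{-2}(1-N(0))/n>0$.

Take a shortest path $i_0\to\cdots\to i_l\to j$ from $i_0$ to $V_r$. None of $i_0,\ldots,i_{l-1}$ has a root as an outgoing neighbor, so Lemma~\ref{propagate} applies to the first $l$ edges. Hence $y_{i_l}\ge\kappa^n(\theta)\rho$ on $[t+1-1/n,t+1]$. By Proposition~\ref{lower}, $c_{i_lj}\ge a\sqrt\delta$ there. Now~\eqref{Ndot} yields
$$
N(t+1)\le\big(1-a\sqrt\delta\,\kappa^n(\theta)/n\big)N(t).
$$
The factor does not depend on $t$, and it is bounded away from one when $N(0)\le1/2$.
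\end{proof}

\subsection{A Lyapunov function}

In this subsection and the next, indices range over $V_r$. We need a replacement for the left eigenvector of a constant weight matrix.

\begin{lem}\label{wlemma}
There is a positive vector $w=(w_i)_{i\in V_r}$ such that the stochastic matrix $P$ with entries
\begin{equation}\label{P}
p_{ij}:=\frac{a_{ij}w_j^{\beta_i}}{\sum_ka_{ik}w_k^{\beta_i}}
\end{equation}
satisfies $w^\top P=w^\top$.
\end{lem}

\begin{proof}
Let $\theta_0:=1/n$ and $\theta_{l+1}:=(a\theta_l)^2$. For a probability vector $w$ on $V_r$, let $\hat w_j:=\max\{w_j,\theta_n\}$, and define $\hat P$ by~\eqref{P} with $\hat w$ in place of $w$. The map $w\mapsto\hat P^\top w$ is continuous and preserves probability vectors, so it has a fixed point $w$ by Brouwer's theorem.

For each edge $i\to j$ of $G_r$ we have $w_j\ge aw_i\sqrt{\hat w_j}$. If $w_i>0$, this gives first $w_j>0$ and then $w_j\ge(aw_i)^2$. Starting from an entry that is at least $1/n$ and following paths, we find $w_j\ge\theta_n$ for all $j$. Hence $\hat w=w$.
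\end{proof}

Fix such a $w$, and define
$$
H(x):=2\sum_i\sqrt{w_i}\,\arcsin\sqrt{x_i},\qquad s_i:=\sqrt{y_i/w_i}.
$$
Then $\partial H/\partial x_i=1/s_i$. For constant weights, the ratios $y_i/w_i$ are proportional to the consensus variables of~\cite{chen}, and $H$ is an analogue of the classical $H$-functions of Markov processes~\cite{morimoto}. The particular derivative $1/s_i$ is what makes the argument work for state-dependent weights.

\begin{pro}\label{lyap}
Along every trajectory,
\begin{equation}\label{dissip}
\dot H\ge D(x):=\sum_iw_i\frac{\big(s_i-(Ps)_i\big)^2}{(Ps)_i}.
\end{equation}
Moreover, $D(x)=0$ if and only if all $s_i$ are equal.
\end{pro}

\begin{proof}
Fix $i$ and let $\gamma:=2\beta_i\le1$. By~\eqref{weights} and~\eqref{P},
$$
c_{ij}(x)=p_{ij}s_j^\gamma\Big/\sum_kp_{ik}s_k^\gamma .
$$
Since $\gamma-1\le0$,
$$
\sum_{j,k}p_{ij}p_{ik}\big(s_j^{\gamma-1}-s_k^{\gamma-1}\big)(s_j-s_k)\le0.
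$$
Expanding gives $\sum_jp_{ij}s_j^\gamma\le(Ps)_i\sum_jp_{ij}s_j^{\gamma-1}$, that is,
$$
\sum_j\frac{c_{ij}(x)}{s_j}\ge\frac1{(Ps)_i}.
$$
Inflow from non-root agents can only increase $H$. Therefore
\begin{align*}
\dot H&\ge\sum_iy_i\Big(\sum_j\frac{c_{ij}(x)}{s_j}-\frac1{s_i}\Big)\\
&\ge\sum_iw_i\Big(\frac{s_i^2}{(Ps)_i}-s_i\Big).
\end{align*}
Adding $\sum_iw_i((Ps)_i-s_i)=0$ turns the last sum into $D(x)$. Finally, $P$ is irreducible, so $Ps=s$ holds exactly for constant vectors $s$.
\end{proof}

\subsection{The non-vertex equilibrium point}

Let $Z:=\{x\in\So[V_r]\mid D(x)=0\}$. At a point of $Z$, the vector $y$ is proportional to $w$ and $c_{ij}=p_{ij}$, so the point is an equilibrium point. The condition that $y$ be proportional to a given vector also describes the equilibria of the DeGroot--Friedkin model, and the next lemma is known in that setting~\cite{df}. We include a short proof.

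\begin{lem}\label{unique}
The set $Z$ has at most one point, and it is empty if $G_r$ is a star.
\end{lem}

\begin{proof}
Label the roots so that $w_1$ is the largest entry of $w$, and let $x\in Z$. By~\eqref{order}, $x_1$ is the largest coordinate, so $m=1-x_1$ and $x_j<1/2$ for $j\ne1$. The numbers $q_j:=x_j/m$, $j\ne1$, lie in $(0,1)$ and sum to one. They satisfy $R(q_j,m)=w_j/w_1$, where
$$
R(q,m):=\frac{g(qm)}{g(m)}=q+q(1-q)\frac{m}{1-m}.
$$
Let $x'\in Z$ have data $m',q'$, and suppose $m<m'$. Choose $j$ with $q_j\le q_j'$. Since $q_jm'\le q_j'm'<1/2$,
$$
R(q_j,m)<R(q_j,m')\le R(q_j',m'),
$$
although both ends equal $w_j/w_1$. By symmetry, $m=m'$. Then $g(x_j)=g(x_j')$ for $j\neq 1$, and so $x=x'$.

If $G_r$ is a star with center $k$, a point of $Z$ has $y_k=\sum_{j\ne k}y_j$. This is impossible, because $1-x_j>x_k$ for $j\ne k$ gives $\sum_{j\ne k}y_j>(1-x_k)x_k$.
\end{proof}

\begin{lem}\label{expo}
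A point $x^*\in Z$ is exponentially stable in $X$.
\end{lem}

\begin{proof}
We first work in $\So[V_r]$, whose tangent space is $L:=\{v\mid\sum_iv_i=0\}$. At $x^*$ all $s_i$ have the same value $s^*$. So $x^*$ is a critical point of the restriction of $H$, with Hessian form
$$
v\mapsto-\frac1{2s^*}\sum_i\frac{d_i}{y_i}v_i^2,\qquad v\in L .
$$
This form is negative definite. To see this, let $x_1^*$ be the largest coordinate, so that $d_j>0$ for $j\ne1$. The claim is clear if $d_1\ge0$. If $d_1<0$ and $0\ne v\in L$, the Cauchy--Schwarz inequality and Lemma~\ref{majority} give
$$
v_1^2\le\sum_{j\ne1}\frac{y_j}{d_j}\cdot\sum_{j\ne1}\frac{d_j}{y_j}v_j^2<\frac{y_1}{|d_1|}\sum_{j\ne1}\frac{d_j}{y_j}v_j^2 ,
$$
which is the claim.

Consequently, near $x^*$ in $\So[V_r]$, the function $W:=H(x^*)-H$ lies between two positive multiples of $\|x-x^*\|^2$. Likewise, the norm of the projection of $\nabla H=(1/s_i)$ onto $L$ is comparable to $\|x-x^*\|$. That norm is also comparable to $\max_{i,j}|s_i-s_j|$, and hence to $\|s-Ps\|$. Thus $D\ge\lambda W$ near $x^*$ for some $\lambda>0$. If $f$ denotes the vector field of~\eqref{model} on $G_r$, Proposition~\ref{lyap} gives $\langle\nabla W,f\rangle\le-\lambda W$ there.

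Now let $x\in X$ be near $x^*$, and define $\tilde x\in\So[V_r]$ by $\tilde x_i:=x_i+N/|V_r|$. The field $f$ is smooth in the root coordinates near $x^*$, and the total inflow $-\dot N$ from the non-roots is at most $N$. Hence $\dot{\tilde x}=f(\tilde x)+O(N)$, and for some constants $K_1,K_2$,
$$
\frac{d}{dt}W(\tilde x)\le-\lambda W+K_1N\sqrt W\le-\frac\lambda2W+K_2N^2 .
$$
By Proposition~\ref{nonroot} and Gronwall's inequality, a trajectory that starts close enough to $x^*$ stays in the region where this estimate holds. It then satisfies $\|x(t)-x^*\|\le K_3\ee^{-\lambda't}\|x(0)-x^*\|$ with constants $K_3,\lambda'>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{main}]
Part~1 is Lemma~\ref{basic}, applied to each closed set.

Let $\bar x$ be a limit point of a trajectory. If $\bar x$ is a vertex $e_k$, then $G_r$ is a star with center $k$, by Proposition~\ref{repel}. Otherwise $\bar x\in\So[V_r]$, by Propositions~\ref{lower} and~\ref{nonroot}. Suppose in this case that $D(\bar x)>0$. The trajectory has bounded speed, so it spends an infinite amount of time in a neighborhood of $\bar x$ on which $D\ge D(\bar x)/2$. This contradicts~\eqref{dissip}, because $H$ is bounded. Hence $\bar x\in Z$.

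If $G_r$ is a star with center $k$, then $Z$ is empty by Lemma~\ref{unique}. So $e_k$ is the only possible limit point, which proves Part~3.

If $G_r$ is not a star, all limit points belong to $Z$. Then $Z$ is nonempty, and by Lemma~\ref{unique} it is a single point $x^*$. All trajectories in $X$ converge to $x^*$, so $X$ contains no other equilibrium point. The stability claims are Proposition~\ref{repel} and Lemma~\ref{expo}. For $i\in V_r$,
$$
g(x_i^*)=\sum_{j\in V_r}c_{ji}(x^*)g(x_j^*)<(1-x_i^*)\max_{j\in V_r}c_{ji}(x^*),
$$
which gives~\eqref{bound}. This proves Part~2.

If all $\beta_i$ vanish, the vector field is polynomial, and $\Sp[V]$ is positive invariant by continuous dependence. By uniqueness of solutions, a non-vertex trajectory never reaches a vertex. If $t>0$ and $x_i(t)>0$, then $y_i>0$ on an interval ending at $t$. For $j\in V_i^-$, the inequality $\dot x_j\ge-x_j+a_{ij}y_i$ then gives $x_j(t)>0$. Thus $x(t)\in X$ for all $t>0$. The estimate of Lemma~\ref{expo} extends by continuity, and Part~4 follows.
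\end{proof}

\section{No Other Bounded Preference Function Works}

In this section $\phi$ is as in Theorem~\ref{converse}. Until the last subsection we assume property~(c), and our aim is to derive~(a). Define the continuous function
$$
b(s):=g(s)\phi'(s)/\phi(s),
$$
and write $b_i:=b(x_i)$. Then $\phi$ is a multiple of $g^\beta$ if and only if $b=\beta d$.

The idea is as follows. A chain of agents with tiny self-appraisals amplifies any discrepancy between $b$ and $\beta d$. Two long paths, which together hold a fixed share of the total self-appraisal, turn the amplified signal into an instability.

\subsection{Configurations and their linearization}

\begin{Definition}[Configuration]
A {\bf configuration} consists of a strongly connected simple digraph with at least three nodes, values $x_i\in(0,1)$, and flows $F_{ij}$ that are positive on edges and zero elsewhere, such that
$$
\sum_jF_{ij}=\sum_jF_{ji}=y_i\quad\mbox{for all } i.
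$$
Its {\bf mass} is $\sum_ix_i$.
\end{Definition}

Given a configuration, choose the base weights of agent $i$ proportional to $F_{ij}/\phi(x_j)$. Then $c_{ij}(x)=F_{ij}/y_i$, and the right-hand side of~\eqref{model} vanishes at $x$. Perturb each $x_i$ by $y_i\xi_i$. To first order, the logarithm of the flow $c_{ij}(x)g(x_i)$ changes by $u_i(\xi)+b_j\xi_j$, where
$$
u_i(\xi):=d_i\xi_i-\sum_k\frac{F_{ik}}{y_i}b_k\xi_k .
$$
In the coordinates $\xi$, the Jacobian matrix $J$ is therefore
\begin{equation}\label{J}
(J\xi)_j=(b_j-d_j)\xi_j+\sum_i\frac{F_{ij}}{y_j}u_i(\xi).
\end{equation}
Conservation of mass gives $y^\top J=0$. Property~(c) implies that, for a configuration of mass one, $J$ has no eigenvalue with positive real part.

\begin{lem}\label{half}
For $0<\eta\le1/6$ we have $b(\eta)\le d(\eta)/2$. Moreover,
$$
\beta:=\limsup_{\eta\to0}b(\eta)\in[0,1/2].
$$
\end{lem}

\begin{proof}
Give nodes $1,\ldots,4$ the value $\eta$, and nodes $5,6$ the value $1/2-2\eta\ge\eta$. For $0<\epsilon<1/2$, take the symmetric flows
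\begin{gather*}
F_{12}=F_{34}=(1-\epsilon)g(\eta),\\
F_{i5}=F_{i6}=\epsilon g(\eta)/2\quad(i\le4),\\
F_{56}=g(1/2-2\eta)-2\epsilon g(\eta)>0 .
\end{gather*}
This configuration has mass one. For $\xi=(1,1,-1,-1,0,0)$ we have $u_i(\xi)=(d(\eta)-(1-\epsilon)b(\eta))\xi_i$ for all $i$, and~\eqref{J} gives
$$
J\xi=\epsilon\big((2-\epsilon)b(\eta)-d(\eta)\big)\xi .
$$
So $(2-\epsilon)b(\eta)\le d(\eta)$. Letting $\epsilon\to0$ proves the first claim and shows that $\beta\le1/2$. If $\beta<0$, then $\phi'(s)/\phi(s)\le-\gamma/s$ near zero for some $\gamma>0$, and $\phi$ would be unbounded.
\end{proof}

From now on, $\eta\to0$ means convergence along a fixed sequence on which $b(\eta)\to\beta$.

\begin{Definition}[Seed]
A {\bf seed} is a configuration of mass less than one, with a distinguished node $0$, such that no $x_i$ equals $1/2$ and the matrix obtained from $J$ by deleting row and column $0$ is invertible. Its {\bf response} is the unique $\xi$ with $\xi_0=1$ and $(J\xi)_j=0$ for $j\ne0$. Its {\bf data} are
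$$
\mu:=1-\sum_ix_i,\qquad\sigma:=y^\top\xi,
$$
and the numbers $u_i:=u_i(\xi)$ and $h_i:=b_i\xi_i$.
\end{Definition}

\begin{lem}\label{three}
Let $x_1,x_2\in(0,1/2)$ and $x_0\ne1/2$ satisfy $y_0=y_1+y_2$, and suppose that $b_j<d_j$ for $j=1,2$. The flows $F_{0j}=F_{j0}=y_j$, $j=1,2$, define a seed with $\sigma>0$, in which $u_0,\xi_1,\xi_2$ have the sign of $d_0$. If $x_1=x_2$, then $u_1=d_0-b_0$.
\end{lem}

\begin{proof}
Let $r:=\min\{x_0,1-x_0\}$. For $j=1,2$ we have $y_j<g(r)$, so $x_j<r$ and $d_j>|d_0|$. Also, $r(1-r)=y_1+y_2>(x_1+x_2)(1-r)$. Hence $x_1+x_2<r$, and the mass is less than one.

Rows $1$ and $2$ of $J\xi=0$ read $\xi_j=u_0(\xi)/(d_j-b_j)$. Put $q_j:=y_j/y_0$. Substitution into the definition of $u_0(\xi)$ gives
$$
u_0(\xi)\sum_{j=1}^2\frac{q_jd_j}{d_j-b_j}=d_0\xi_0 .
$$
The sum is positive, so $\xi_0=0$ forces $\xi=0$. This proves invertibility. For $\xi_0=1$ we obtain the claimed signs, together with $\sum_jq_jd_j\xi_j=d_0$. Thus $\sum_jq_j|\xi_j|<1$, and $\sigma=y_0(1+\sum_jq_j\xi_j)>0$. If $x_1=x_2$, then $d_1\xi_1=d_0$, and so $u_1=d_0-b_0$.
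\end{proof}

\subsection{Attaching short and long paths}

Let $i,j$ be nodes of a seed, possibly equal, and let $\eta$ be small. To {\bf attach a path} from $i$ to $j$, we add new nodes $k_1,\ldots,k_l$, each of value $\eta$, and the edges
$$
i\to k_1\to\cdots\to k_l\to j,
$$
each with flow $g(\eta)$. To restore the balance, we add $g(\eta)$ to the flows along a fixed path of the old digraph from $j$ to $i$, which is empty if $i=j$. The flow through an old node increases by at most $g(\eta)$. We adjust its value by $O(\eta)$ using the local inverse of $g$, which exists because the value is not $1/2$. The result is again a configuration.

\begin{lem}\label{probe}
Attach to a seed a path $i\to k\to j$ with one new node. As $\eta\to0$, the result is eventually a seed. Its data $\mu$ and $\sigma$, and the data of its old nodes, converge to their old values, while
$$
u_k\to\frac{u_i}{1-\beta}-h_j,\qquad h_k\to\frac{\beta u_i}{1-\beta}.
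$$
\end{lem}

\begin{proof}
Since $b(\eta)$ is bounded along our sequence, the coefficients of $\xi_k$ in the old rows of~\eqref{J}, and in the forms $u_l(\cdot)$ of the old nodes, are $O(\eta)$. The other coefficients converge to their old values. Row $k$ converges to $u_i(\xi)-(1-\beta)\xi_k$. After deletion of row and column $0$, the limit matrix is thus block triangular and invertible. Hence the response converges to the old response, extended by $\xi_k=u_i/(1-\beta)$. The claims follow from $u_k=d(\eta)\xi_k-b_j\xi_j$, $h_k=b(\eta)\xi_k$ and $y_k\to0$.
\end{proof}

Long paths lead to the following restriction on the data.

\begin{pro}\label{pipes}
Let $i,j$ be nodes, possibly equal, of a seed with $\sigma>0$. Then the function
$$
\Psi(z):=\sigma z+\frac{\mu\big[u_i(1-\ee^{-2z})+u_j(1-\ee^{-z})\big]}{3(1-\beta)}
$$
has no zero with $\operatorname{Re}z>0$.
\end{pro}

The proof is given in the Appendix.

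\begin{cor}\label{forbid}
Consider a sequence of seeds along which $\mu$ and $\sigma$ have finite positive limits, with nodes $i,j$ chosen in each seed. Neither of the following can occur:
\begin{enumerate}
\item[(i)] $u_i\to-\infty$;
\item[(ii)] $u_i\to+\infty$, and $u_j$ has a finite limit $\bar u<0$.
\end{enumerate}
\end{cor}

\begin{proof}
In case~(i), use Proposition~\ref{pipes} with $j=i$. We have $\Psi(0)=0$, and $\Psi'(0)=\sigma+\mu u_i/(1-\beta)$ is eventually negative. Since $\Psi(z)\to+\infty$ as $z\to+\infty$, there is then a positive zero, a contradiction.

In case~(ii), put $A:=3(1-\beta)\sigma/\mu$, which has a real limit $\bar A$. The equation $\Psi(z)=0$ reads
$$
1-\ee^{-2z}+\frac{Az+u_j(1-\ee^{-z})}{u_i}=0 .
$$
By Hurwitz's theorem, it has solutions $z=\pi\ii+\zeta$ with $\zeta\to0$. For these solutions,
$$
u_i(1-\ee^{-2\zeta})\to-\bar A\pi\ii-2\bar u ,
$$
and so $2u_i\zeta$ has the same limit. Hence $u_i\operatorname{Re}\zeta\to-\bar u>0$. Eventually $\operatorname{Re}z>0$, again a contradiction.
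\end{proof}

\subsection{Proof of Theorem~\ref{converse}}

\begin{proof}[Proof of Theorem~\ref{converse}]
Theorem~\ref{main} shows that (a) implies (b).

To see that (b) implies (c), let $x^*\in\So[V]$ be a linearly unstable equilibrium point. Eigenvectors for nonzero eigenvalues are tangent to the simplex. The time-one map is a $C^1$ local diffeomorphism of $\So[V]$ into itself. By the center-stable manifold theorem~\cite[Theorem~III.7]{shub}, the points whose forward orbits stay in a small neighborhood of $x^*$ lie on a $C^1$ disk of positive codimension. Every point attracted to $x^*$ lies in one of the countably many iterated preimages of this disk, so these points form a null set. But a common limit would have to be the equilibrium point $x^*$. Thus (b) fails.

Now assume (c), and let $\beta$ be as in Lemma~\ref{half}. We show that $b=\beta d$. Start from a seed of Lemma~\ref{three}, and fix a target $j\in\{0,1\}$. Put $k_0:=1$, and attach the paths $k_{l-1}\to k_l\to j$ for $l=1,\ldots,r$, one after another. Using the data of the starting seed, define
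\begin{equation}\label{recur}
U_0:=u_1,\qquad U_l:=\frac{U_{l-1}}{1-\beta}-h_j .
\end{equation}
By Lemma~\ref{probe}, we can choose the $r$ values of $\eta$ successively so that the result is a seed $S_r$ with
$$
|u_{k_r}-U_r|\le\frac1r,\qquad\Big|h_{k_r}-\frac{\beta U_{r-1}}{1-\beta}\Big|\le\frac1r,
$$
and with $\mu,\sigma,u_0,u_1$ within $1/r$ of their starting values.

Fix $s\in(0,1)$, $s\ne1/2$. Take $x_0=s$, and $x_1=x_2<1/2$ with $y_1=y_2=g(s)/2$. Since $y_1<1/8<g(1/6)$, Lemma~\ref{half} gives $b_1<d_1$, so Lemma~\ref{three} applies. With the target $j=0$, we have $U_0=d(s)-b(s)$ and $h_0=b(s)$. Then~\eqref{recur} gives
\begin{equation}\label{incr}
U_l-U_{l-1}=\frac{\beta d(s)-b(s)}{(1-\beta)^l}.
\end{equation}
If $b(s)>\beta d(s)$, then $U_r\to-\infty$, contrary to Corollary~\ref{forbid}(i). By continuity, $b\le\beta d$ on all of $(0,1)$.

Suppose that $b(s)<\beta d(s)$ for some $s\ne1/2$. Then $U_r\to+\infty$ by~\eqref{incr}. There are three cases.

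{\it Case I: $\beta>0$}. Here $h_{k_r}\to+\infty$. Attach to $S_r$ one more path $1\to k\to k_r$. By Lemma~\ref{probe}, we may arrange that $\mu$ and $\sigma$ change by at most $1/r$, and that $u_k$ is within $1/r$ of $u_1/(1-\beta)-h_{k_r}$. Then $u_k\to-\infty$, contrary to Corollary~\ref{forbid}(i).

{\it Case II: $\beta=0$ and $s>1/2$}. The starting seed has $u_0<0$ by Lemma~\ref{three}. The nodes $k_r$ and $0$ of $S_r$ contradict Corollary~\ref{forbid}(ii).

{\it Case III: $\beta=0$ and $s<1/2$}. We use a different starting seed. Let $x_1=s$, let $x_2$ be so small that $y_1+y_2<1/4$, and let $x_0>1/2$ solve $y_0=y_1+y_2$. Since $b\le0$ everywhere, Lemma~\ref{three} applies and gives $\xi_1<0$. Thus $h_1=b(s)\xi_1>0$. With the target $j=1$, recursion~\eqref{recur} gives $U_r=U_0-rh_1\to-\infty$, contrary to Corollary~\ref{forbid}(i).

Hence $b=\beta d$, that is, $\phi'/\phi=\beta g'/g$. This is~(a).
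\end{proof}

\section{Conclusions}

We have extended the convergence theorem for the continuous-time self-appraisal model to arbitrary base weights on rooted digraphs with at least three roots, and to weights that respond to a neighbor's self-appraisal through $(s(1-s))^{\beta_i}$ with $0\le\beta_i\le1/2$. Among bounded positive $C^1$ preference functions common to all agents, only the multiples of these powers guarantee a common limit on all strongly connected networks with at least three agents.

Several questions remain. For a given function outside this family, we do not know the size of the smallest unstable network. Theorem~\ref{converse} does not describe what the trajectories do once stability is lost, although the complex eigenvalues in Case~II suggest oscillations. Unbounded preference functions, such as the negative powers of $s(1-s)$, are not covered by either theorem.

\section*{Appendix}

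\begin{proof}[Proof of Proposition~\ref{pipes}]
We complete the seed to a configuration of mass one, and show that a zero of $\Psi$ in the right half-plane produces an eigenvalue there.

{\it Construction}. Let $K:=\lfloor\mu/(3\eta)\rfloor$. Multiply all flows of the seed by $1+\epsilon$, adjusting the values by the local inverses of $g$. Then attach a path with $2K$ new nodes from $i$ to $0$, and a path with $K$ new nodes from $j$ to $0$. The mass of the old nodes is a smooth function $M(\epsilon,\eta)$ near $(0,0)$, with
$$
M(0,0)=1-\mu,\qquad\frac{\partial M}{\partial\epsilon}(0,0)=\sum_l\frac{y_l}{d_l}.
$$
The last sum is positive if all values are below $1/2$, and otherwise it is negative by Lemma~\ref{majority}. The new nodes have mass $3K\eta=\mu+O(\eta)$. By the implicit function theorem, some $\epsilon=O(\eta)$ makes the total mass exactly one. In what follows, $J$ and $y$ refer to this configuration, while $\mu,\sigma,u_i,u_j$ remain the data of the seed.

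{\it The rows other than row $0$}. Let $z$ range over a closed disk in the open right half-plane. We solve
\begin{equation}\label{eig}
\xi_0=1,\qquad(J\xi)_l=(z/K)\,\xi_l\quad\mbox{for } l\ne0 .
\end{equation}
Both paths end at node $0$. So the equations for the old nodes $l\ne0$ and for the first node of each path involve no other new nodes. They form a system of fixed size. As in Lemma~\ref{probe}, its coefficients converge as $\eta\to0$, uniformly in $z$, to those of an invertible block triangular system. For small $\eta$ its solution is therefore holomorphic in $z$. It converges uniformly to the response of the seed on the old nodes, and to $u_i/(1-\beta)$ and $u_j/(1-\beta)$ on the two first nodes.

If $k\to k'$ are consecutive new nodes, then $u_k(\xi)=d(\eta)\xi_k-b(\eta)\xi_{k'}$. So~\eqref{J} gives $(J\xi)_{k'}=d(\eta)(\xi_k-\xi_{k'})$, and the remaining equations of~\eqref{eig} are solved by
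$$
\xi_{k'}=\Big(1+\frac{z}{Kd(\eta)}\Big)^{-1}\xi_k .
$$
Since $Kg(\eta)\to\mu/3$ and $d(\eta)\to1$, for $T=1,2$ we have
$$
g(\eta)\sum_{r=0}^{TK-1}\Big(1+\frac{z}{Kd(\eta)}\Big)^{-r}\to\frac\mu3\cdot\frac{1-\ee^{-Tz}}z
$$
uniformly in $z$. Adding the contributions of the old nodes and of the two paths, we find that the solution $\xi(z)$ of~\eqref{eig} satisfies
$$
y^\top\xi(z)\to\Psi(z)/z
$$
uniformly on the disk.

{\it Row $0$}. Suppose that $\Psi$ has a zero with positive real part, and center the disk at it. Since $\sigma>0$, $\Psi$ is not identically zero. By Hurwitz's theorem, for small $\eta$ there is a $z$ in the disk with $y^\top\xi(z)=0$. Because $y^\top J=0$, it follows that
$$
y^\top\big(J\xi(z)-(z/K)\xi(z)\big)=0 .
$$
By~\eqref{eig}, all entries of the vector in parentheses other than entry $0$ vanish, so that entry vanishes too. Thus $z/K$ is an eigenvalue of $J$ with positive real part, which contradicts property~(c).
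\end{proof}

\end{document}
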